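\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fam}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Wave-absorbing controller for platoons of non-identical vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetric bidirectional platoon of identical vehicles is known to be $L_2$ string stable when an end vehicle absorbs waves by means of the exact, irrational wave transfer function. The paper removes the need for both identical vehicles and exact absorption. The $N$ vehicles come from a compact family of linear models with two integrators, subject to stability, damping and phase conditions. For sufficiently damped PI-controlled vehicles, any first-order lag is an admissible absorber. With one absorber at the rear, the $H_\infty$ gain from the position of the leader to that of any follower is at most a constant times $\min\{e^V,N/\ln N\}$, where $V$ is the total variation of the logarithm of the local wave speed. This order is attained whenever the family contains two different wave speeds. For independent, identically distributed vehicles with non-constant wave speed, the mean-square response to each fixed input is bounded uniformly in $N$, while the $H_\infty$ gain is of order $\ln N$ with probability tending to one. No linear time-invariant controller of the rear-end vehicle improves the orders $N/\ln N$ and $\ln N$, even if it is designed for the particular platoon.
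\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

\subsection{Bidirectional platoons}
Under \emph{symmetric bidirectional control}, each vehicle tries to make its front and rear gaps equal. The scheme needs no communication, but it scales poorly with the number $N$ of vehicles. Its basic limitations were established in \cite{BH}. For identical vehicles with two integrators, \cite{HS} found $H_\infty$ norms that grow linearly or quadratically with $N$. A stability margin of order $1/N^2$ was obtained in \cite{HB} from a continuum approximation, also for unequal masses and gains. Size-independent stability tests for heterogeneous networks were given in \cite{LV}. Size-independent gains from the position of the leader to inter-vehicle \emph{distances} were proved for identical masses in \cite{YS,PY}.

Here the outputs are the \emph{positions}. As in \cite{MHHS}, a platoon is called \emph{$L_2$ string stable} if the $H_\infty$ norms from the position of the leader to the positions of the followers are bounded independently of $N$.

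\subsection{Wave absorption}
Wave-based control of lumped mechanical systems \cite{OC} was carried over to platoons by Martinec, Herman, Hur\'ak and \v{S}ebek \cite{MHHS}. They showed that an absorber at one or both ends makes a platoon of identical vehicles $L_2$ string stable. Their bound uses the exact wave transfer function and does not cover the approximation that is implemented. Linear growth of the settling time and of the squared velocity error was observed in simulations.

The closest result for non-identical agents is \cite[Theorem 5]{MHS}. It obtains string stability by adding irrational controllers wherever two neighbours differ, each built from the exact models of both neighbours. It leaves open what an end absorber achieves alone when waves are scattered at every vehicle.

Several of our tools come from the theory of inhomogeneous media. Energy estimates carried along the spatial variable show that the wave equation is observable when its density has bounded variation, whereas resonant densities can trap waves; see \cite{CZ,FZ}. Amplitude and phase martingales for chains of random masses at low frequency were used in \cite{AH}. The reflection from a lossy random medium at a single frequency was studied, for instance, in \cite{KP,TM}. A platoon calls for estimates of a damped discrete chain at all frequencies and all vehicles simultaneously.

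\subsection{Objective of the paper}
The objective is to determine how far the string stability theorem of \cite{MHHS} extends when the in-platoon vehicles differ and keep their ordinary controllers. We consider vehicles with two integrators and absorbers that satisfy assumptions (A1)--(A3) of Section~\ref{sec:model}. The decisive parameter of vehicle $n$ is the time $\tau_n$ that a slow wave needs to pass it. Let $V$ be the total variation of $\ln\tau_n$ along the platoon, and let $\Gamma$ be the largest leader-to-follower gain with an absorber at the rear. The contributions are:
\begin{itemize}
\item[a)] Every such platoon is stable and has $\Gamma\le C\min\{e^V,N/\ln N\}$. Bounded $V$ therefore gives string stability with a single absorber, which need not be matched to any vehicle (Theorem~\ref{thm:det}).
\item[b)] Independent, identically distributed (i.i.d.) vehicles are string stable in mean square for each fixed input, although $V$ is typically of order $N$. Moreover, $\Gamma\le C\ln N$ with high probability (Theorem~\ref{thm:rand}).
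\item[c)] Both bounds on $\Gamma$ are sharp as soon as $\tau$ takes two values. The orders $N/\ln N$ and $\ln N$ are optimal among all linear time-invariant rear-end controllers (Theorem~\ref{thm:low}).
\item[d)] For bounded $V$, the squared velocity error of an acceleration manoeuvre is $O(N)$. If the absorber is rational, the stability margin is at least $c/N$ (Corollary~\ref{cor}).
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:swr} introduces the standing-wave ratio, which takes over the role of the wave transfer function. Upper bounds follow in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. The longer proofs are in the four appendices.

\section{LOCAL CONTROL OF NON-IDENTICAL VEHICLES}
\label{sec:model}

\subsection{The vehicles and the platoon ends}
Positions are measured from a nominal formation. The leader has index $0$, the in-platoon vehicles have indices $1,\dots,N$ with $N\ge2$, and the rear-end vehicle has index $N+1$. Let $M_n(s)$ be the open loop of vehicle $n$, that is, the product of its plant and controller. The control law $X_n=M_n(X_{n-1}-2X_n+X_{n+1})$ can be written as
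\begin{equation}
\alpha_nX_n=X_{n-1}+X_{n+1},\qquad \alpha_n=2+z_n,\quad z_n=1/M_n,\qquad 1\le n\le N.
\label{eq:rec}
\end{equation}
An absorber with transfer function $K(s)$, placed at the rear or at the leader, applies
\[
X_{N+1}=KX_N+(1-K^2)X_{\rm ref}\qquad\text{or}\qquad X_0=KX_1+(1-K^2)X_{\rm ref}.
\]
The absorbers of \cite{MHHS} are obtained when $K$ is the wave transfer function $G=\frac12(\alpha-\sqrt{\alpha^2-4})$.

In the \emph{Rear-sided} configuration, $X_0$ is an external input. In the \emph{Front-sided} configuration, the rear end is free, which we express by $X_{N+1}=X_N$. The \emph{Two-sided} configuration has two absorbers, each with its own reference. Eliminating the end vehicles leaves the symmetric $N\times N$ system matrix
\[
H=\diag(\alpha_n)-B,\qquad B=B_0+K_{\rm f}e_1e_1^T+K_{\rm r}e_Ne_N^T.
\]
Here $B_0$ is the adjacency matrix of the path, and $(K_{\rm f},K_{\rm r})$ equals $(0,K)$, $(K,1)$ or $(K,K)$, respectively. For $x\in\mathbb C^N$ and $\sigma=\pm1$,
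\begin{equation}
\sigma x^*Hx=\sum_{n=1}^N(\sigma\alpha_n-2)|x_n|^2+\sum_{n=1}^{N-1}|x_n-\sigma x_{n+1}|^2
+(1-\sigma K_{\rm f})|x_1|^2+(1-\sigma K_{\rm r})|x_N|^2.
\label{eq:form}
\end{equation}

In the Rear-sided configuration, the transfer function from $X_0$ to $X_n$ is $T_n=(H^{-1})_{n1}$, and we set $T_0=1$. In any configuration, $S_n$ denotes the transfer function from the reference of an absorber to $X_n$. It equals $(1-K^2)(H^{-1})_{nN}$ or $(1-K^2)(H^{-1})_{n1}$. Put
\[
\Gamma=\max_{0\le n\le N}\|T_n\|_\infty,\qquad \Lambda=\max\|S_n\|_\infty,
\]
where the second maximum runs over $1\le n\le N$ and the absorbers of all three configurations.

\subsection{Assumptions}
The open loops belong to a family $\Fam$ of real, strictly proper functions $M=b(s)/(s^2a(s))$. The polynomial $a$ is monic of fixed degree, $b$ has no zeros on the imaginary axis, and the coefficients range over a compact set. Finite unions of such families are allowed. The absorber $K$ is real, bounded in the closed right half-plane and analytic in a neighbourhood of it. Rational blocks are realized minimally. We assume the following throughout.
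\begin{itemize}
\item[(A1)] \emph{Stability.} For each $M\in\Fam$, the polynomial $s^2a+2b$ is Hurwitz.
\item[(A2)] \emph{Damping.} For each $M\in\Fam$, $1/M(s)=\tau^2s^2-\gamma s^3+O(s^4)$ with $\tau,\gamma>0$. Further, $K(s)=1-hs+O(s^2)$ with $h>0$.
\item[(A3)] \emph{Phase.} For each $\omega>0$ there is a sign $\sigma$ such that $1$, $1-\sigma K(\jmath\omega)$ and all the numbers $\sigma\alpha(\jmath\omega)-2$, $M\in\Fam$, lie in one open half-plane bounded by a line through the origin.
\end{itemize}
Assumption (A3) is a separation condition in the spirit of \cite{LV}. The letters $c,C$ denote positive constants that depend only on $\Fam$ and $K$ and may change from line to line. Two cases illustrate the assumptions.

\emph{PI control.} Consider the vehicle model of \cite{MHHS} with mass $m$,
\begin{equation}
M(s)=\frac{k_{\rm p}s+k_{\rm i}}{s^2(ms+\xi)},\qquad \xi k_{\rm p}>mk_{\rm i},
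\label{eq:PI}
\end{equation}
with the four positive parameters in any compact set on which the inequality holds. The Routh test gives (A1), and
\[
\tau^2=\frac{\xi}{k_{\rm i}},\qquad \im z(\jmath\omega)=\frac{(\xi k_{\rm p}-mk_{\rm i})\,\omega^3}{k_{\rm i}^2+k_{\rm p}^2\omega^2}>0.
\]
The lag $K=1/(1+hs)$ has $\im(1-K(\jmath\omega))>0$. Hence (A2) and (A3) hold, with $\sigma=1$, for \emph{every} $h>0$. The same is true of $K=1/(1+hs+z)$, which describes an ordinary vehicle (\ref{eq:PI}) following its predecessor with time headway $h$.

\emph{The exact absorber.} Take identical vehicles that satisfy (A1), (A2) and $\alpha(s)\notin[-2,2]$ for $\re s\ge0$, $s\ne0$. Then $|G|<1$ at these points, and $G=1-\tau s+O(s^2)$ is analytic at zero. Since $\alpha=G+1/G$, the numbers $\im\alpha$ and $\im(1-G)$ have the same sign. If they are nonzero, (A3) holds for $K=G$ with $\sigma=1$. Otherwise it holds with $\sigma=\operatorname{sign}G$.

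\subsection{Variation of the wave speed}
To treat fixed and random platoons together, let $M_1,\dots,M_N$ be independent random elements of $\Fam$, and define
\begin{equation}
\bar\tau_n=(\E\tau_n^2)^{1/2},\qquad \eta_n=\tau_n^2-\bar\tau_n^2,\qquad
V=\sum_{n=1}^{N-1}\Big|\ln\frac{\bar\tau_{n+1}}{\bar\tau_n}\Big|.
\label{eq:V}
\end{equation}
For a \emph{fixed}, that is, non-random platoon, $\eta_n=0$ and $V$ is the total variation of $\ln\tau_n$. For a random platoon, $V$ measures only the variation of the means. In particular, it vanishes for i.i.d.\ vehicles.

\section{STANDING-WAVE RATIO}
\label{sec:swr}
In this section the rear end absorbs and $K_{\rm f}\in\{0,1,K\}$. An absorbing leader is covered by reversing the numbering, which does not change $V$. All functions are evaluated at $s=\jmath\omega$ with $0<\omega\le\omega_0$, where $\omega_0\le1$ is a sufficiently small constant. By (A2) and compactness,
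\begin{equation}
|z_n+\tau_n^2\omega^2|\le C\omega^3,\qquad \im z_n\ge c\omega^3,\qquad |1-K|\le C\omega,\qquad \im(1-K)\ge c\omega.
\label{eq:lf}
\end{equation}

\subsection{Amplitude and power flow}
For any solution $\psi_0,\dots,\psi_{N+1}$ of (\ref{eq:rec}) and $0\le n\le N$, define the gap, the squared amplitude and the power flow by
\[
d_n=\psi_n-\psi_{n+1},\qquad Q_n=\omega^2|\psi_n|^2+|d_n|^2,\qquad J_n=\im(d_n\bar\psi_n).
\]
The recurrence reads $d_{n-1}=d_n+z_n\psi_n$ and $\psi_{n-1}=\psi_n+d_{n-1}$. One step thus multiplies the vector $(\omega\psi_n,d_n)$ by $I+O(\omega)$, and
\begin{equation}
Q_k\le e^{C\omega|k-n|}Q_n,\qquad J_{n-1}=J_n+|\psi_n|^2\im z_n.
\label{eq:step}
\end{equation}

The amplitude can be estimated from two positions. Let $\ell=\lfloor\varepsilon/\omega\rfloor$, where $2\omega_0\le\varepsilon\le1$. For $n\le k<n+\ell$, the recurrence and (\ref{eq:step}) give $|d_k-d_n|\le C\varepsilon\sqrt{Q_n}$, with $C$ independent of $\varepsilon$. Summing over $k$ yields
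\[
|d_n|\le|\psi_n-\psi_{n+\ell}|/\ell+C\varepsilon\sqrt{Q_n}.
\]
We fix $\varepsilon$ with $C\varepsilon\le1/2$ and obtain
\begin{equation}
Q_n\le C\omega^2\big(|\psi_n|^2+|\psi_{n+\ell}|^2\big),\qquad 0\le n\le N-\ell.
\label{eq:obs}
\end{equation}

From now on, $\psi$ is the solution selected by the absorber: $\psi_N=1$ and $\psi_{N+1}=K$. Then $J_0\ge J_1\ge\dots\ge J_N=\im(1-K)>0$. We call
\[
\rho_n=\frac{Q_n}{\omega J_n}\ge2
\]
the \emph{standing-wave ratio}. It is large when a strong oscillation carries little power. Like $\psi_n$ and $d_n$, it depends only on the vehicles behind vehicle $n$.

\begin{lemma}\label{lem:gain}
For $0<\omega\le\omega_0$,
\[
|T_n|^2+\frac{|T_n-T_{n+1}|^2}{\omega^2}\le\rho_0\rho_n,\qquad
|(H^{-1})_{nk}|\le\frac{\sqrt{\rho_n\rho_k}}{\omega},\qquad |S_n|^2\le C\rho_n,
\]
where $T_{N+1}=KT_N$.
\end{lemma}
\begin{proof}
By (\ref{eq:form}) with $\sigma=1$ and (\ref{eq:lf}), $\im x^*Hx\ge c\omega^3\|x\|^2$. Hence
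\begin{equation}
\|H^{-1}\|\le C\omega^{-3}.
\label{eq:crude}
\end{equation}
Next, $J_0^2\le|d_0|^2|\psi_0|^2\le\omega\rho_0J_0|\psi_0|^2$. Therefore $Q_n=\omega\rho_nJ_n\le\omega\rho_nJ_0\le\omega^2\rho_0\rho_n|\psi_0|^2$. Since $T_n=\psi_n/\psi_0$, this is the first bound.

For the second, we may assume $k\le n$ by symmetry. The vector $x=H^{-1}e_k$ satisfies $x_i=\lambda\psi_i$ for all $i\ge k$, with some $\lambda\in\mathbb C$. By (\ref{eq:form}) and (\ref{eq:step}),
\[
|\lambda|^2J_k\le\im x^*Hx\le|x_k|=|\lambda||\psi_k|.
\]
Thus $|x_n|\le|\psi_k||\psi_n|/J_k$. Now use $|\psi_i|^2\le\rho_iJ_i/\omega$ and $J_n\le J_k$. The third bound follows from the second, because $\rho_N\le C$ and $|1-K^2|\le C\omega$.
\end{proof}

\subsection{Bounds on the standing-wave ratio}
The damping of the in-platoon vehicles allows $\rho_n$ to be bounded from a limited stretch of the platoon.

\begin{lemma}\label{lem:window}
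For $0<t\le1$,
\[
\rho_n\le\frac Ct\max\Big\{\frac{Q_n}{Q_k}:\ n\le k\le\min\{N,\,n+t\omega^{-2}\}\Big\}.
\]
In particular,
\begin{equation}
\rho_n\le C\min\{\omega^{-1},\,e^{C\omega N}\}.
\label{eq:apriori}
\end{equation}
\end{lemma}
\begin{proof}
Equations (\ref{eq:lf}) and (\ref{eq:step}) give $\omega J_n\ge cQ_N+c\omega^4\sum_{k=n+1}^N|\psi_k|^2$. We apply (\ref{eq:obs}) to the indices $n<k\le N-\ell$. Each of the at most $\ell$ indices $k>N-\ell$ has $Q_k\le CQ_N$, and $Q_n\le CQ_{n+1}$ if $n<N$. Consequently,
\[
\frac1{\rho_n}\ge c\Big(\frac{Q_N}{Q_n}+\omega^2\sum_{k=n}^N\frac{Q_k}{Q_n}\Big).
\]
If the stretch in the lemma reaches $N$, use the first term. Otherwise it contains at least $t\omega^{-2}$ indices, and we use the sum. The choices $t=\omega$ and $t=1$, together with (\ref{eq:step}), give (\ref{eq:apriori}).
\end{proof}

The next estimate is proved in \ref{app:tail}.

\begin{lemma}\label{lem:tail}
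A fixed platoon has $\rho_n\le Ce^V$. For independent vehicles, each $n$ and each $0<\omega\le\omega_0$,
\[
\Prob\big(\rho_n>Ce^V/t\big)\le2e^{-c/t},\qquad 0<t\le1.
\]
\end{lemma}

\section{PERFORMANCE OF THE WAVE-ABSORBING CONTROLLER}
\label{sec:upper}

\subsection{Asymptotic and string stability}
Stability and the frequencies above $\omega_0$ are treated in \ref{app:stab}, with the following result.

\begin{lemma}\label{lem:stab}
For every choice and order of vehicles from $\Fam$, all $T_n$ and $S_n$ belong to $H_\infty$, and $\|H(\jmath\omega)^{-1}\|\le C$ for $\omega\ge\omega_0$. If $K$ is rational, the Rear-sided platoon is asymptotically stable. So are the other two configurations, apart from one simple pole at zero that represents a common shift of all positions.
\end{lemma}

\begin{theorem}\label{thm:det}
Under (A1)--(A3), every fixed platoon satisfies
\[
\Gamma+\Lambda^2\le C\min\Big\{e^V,\frac N{\ln N}\Big\}.
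\]
In particular, platoons with bounded $V$ are $L_2$ string stable, the input of an absorbing leader being its reference.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:gain} and \ref{lem:stab}, it suffices to bound $\rho_n$ for $\omega\le\omega_0$. Lemma~\ref{lem:tail} gives $Ce^V$. For $\omega\le c\ln N/N$ with $c$ small, (\ref{eq:apriori}) gives $C\sqrt N$. For the other frequencies it gives $CN/\ln N$.
\end{proof}

Any fleet from $\Fam$ becomes string stable when it is sorted by $\tau$, because then $V\le\ln(\tau_{\max}/\tau_{\min})$. For the vehicles (\ref{eq:PI}), a common ratio $\xi/k_{\rm i}$ gives $V=0$. Their masses and proportional gains may then vary within $\Fam$ in any order.

\subsection{Randomly composed platoons}
\begin{theorem}\label{thm:rand}
Assume (A1)--(A3), let the vehicles be independent, and let $V$ be given by (\ref{eq:V}).
\begin{itemize}
\item[i)] Let a non-random signal $r\in L_2$ be applied as the position of the Rear-sided leader or as the reference of an absorber. Then the zero-state responses satisfy
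\[
\big(\E\|x_n\|_2^p\big)^{1/p}\le Cp\,e^V\|r\|_2\qquad\text{for all }p\ge2,\ 1\le n\le N.
\]
\item[ii)] With probability at least $1-1/N$, we have $\Gamma+\Lambda^2\le Ce^V\ln N$.
\end{itemize}
\end{theorem}
\begin{proof}
i) Integrating the tail in Lemma~\ref{lem:tail} gives $(\E\rho_n^p)^{1/p}\le Cpe^V$. By Lemmas~\ref{lem:gain} and \ref{lem:stab} and the Cauchy--Schwarz inequality, $|T_n(\jmath\omega)|$ and $|S_n(\jmath\omega)|$ obey the same moment bound at every $\omega\ne0$. Parseval's identity and Minkowski's integral inequality in $L_{p/2}(\Prob)$ prove the claim.

ii) For $\omega\ge\omega_0$ or $\omega\le1/N$, the gains are at most $C$ by Lemma~\ref{lem:stab} and (\ref{eq:apriori}). Between these frequencies, (\ref{eq:crude}) shows that $H^{-1}$ has derivative of norm at most $CN^6$. It therefore suffices to bound the gains on a grid of spacing $N^{-6}$. Counting both directions of numbering, this involves at most $CN^7$ ratios $\rho_n$. Apply Lemma~\ref{lem:tail} with $1/t$ a large multiple of $\ln N$ and add the probabilities.
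\end{proof}

\subsection{Acceleration to the reference velocity}
Consider the Rear-sided manoeuvre of \cite{MHHS}. The platoon starts from rest, the leader moves as $v_{\rm ref}t$, and the reference of the absorber is $v_{\rm ref}t/2$.

\begin{corollary}\label{cor}
Under (A1)--(A3), the velocities in a fixed Rear-sided platoon satisfy
\[
\int_0^\infty(v_n(t)-v_{\rm ref})^2\,dt\le Ce^{2V}N\,v_{\rm ref}^2,\qquad 1\le n\le N.
\]
If $K$ is rational, all closed-loop poles have real part at most $-ce^{-V}/N$.
\end{corollary}
\begin{proof}
Let $\omega\le\min\{\omega_0,1/N\}$. By (\ref{eq:apriori}) and Lemma~\ref{lem:gain}, $|T_n|\le C$ and $|T_n-1|\le CN\omega$. Let $\chi$ solve (\ref{eq:rec}) with $\chi_0=0$, $\chi_1=1$. Its gaps are bounded by (\ref{eq:step}), so $|\chi_k|\le CN$. Since $(H^{-1})_{nk}=\chi_kT_n$ for $k\le n$, the entries of $H^{-1}$ are at most $CN$, and $|S_n|\le CN\omega$. With Theorem~\ref{thm:det}, we get
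\[
|T_n+S_n/2-1|\le Ce^V\min\{N\omega,1\}\qquad\text{for all }\omega>0.
\]
The velocity error has the transform $(T_n+S_n/2-1)v_{\rm ref}/s$, so Parseval's identity gives the first claim.

For the second, take $s=\jmath\omega-\delta$ with $0\le\delta\le ce^{-V}/N$. If $0\le\omega\le\omega_0$, the preceding bound and Lemmas~\ref{lem:gain} and \ref{lem:tail} show that the entries of $H(\jmath\omega)^{-1}$ are at most $Ce^V/(\omega+1/N)$. The matrix $H(s)-H(\jmath\omega)$ is diagonal, and the moduli of its entries sum to at most $C\delta(N\omega+1)$. The product of these two matrices has row-sum norm at most $Ce^VN\delta<1$ for small $c$. Hence $H(s)$ is invertible.

If $\omega\ge\omega_0$, consider the return difference $F=I-\diag(1/\alpha_n)B$. On the axis, $F^{-1}=I+H^{-1}B$ has norm at most $C$. By (A1) and compactness, there is a fixed half-plane $\re s\ge-c$ in which $1/\alpha_n$ and $K$ have no poles and $\|F'\|\le C$. Thus $F(s)$ is invertible too.
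\end{proof}

\section{LIMITS OF CONTROL FROM THE REAR END}
\label{sec:lower}
To compare the absorber with all its competitors, define
\[
\Gamma_*=\sup_{\omega>0}\ \inf\Big\{\max_{0\le n\le N}|X_n|:\ X_0=1,\ X\text{ solves (\ref{eq:rec}) at }s=\jmath\omega\Big\}.
\]
No condition is imposed on $X_{N+1}$. Every stabilizing linear time-invariant controller of the rear-end vehicle therefore has leader-to-follower gain at least $\Gamma_*$. This holds even if it knows all the models and measures all the positions. In particular, $\Gamma\ge\Gamma_*\ge1$.

\begin{theorem}\label{thm:low}
Assume (A1)--(A3).
\begin{itemize}
\item[i)] Fix two models in $\Fam$ with different values of $\tau$. For every $N\ge2$ and $V_0\ge0$ there is a fixed platoon made of these two models with $V\le V_0$ and
\[
\Gamma\ge c\min\Big\{e^{V_0},\frac N{\ln N}\Big\},\qquad
\Gamma_*\ge c\min\Big\{e^{V_0/2},\frac N{\ln N}\Big\}.
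\]
\item[ii)] Let the vehicles be i.i.d.\ with a fixed distribution under which $\tau$ is not almost surely constant. Then
\[
\Prob\big(c\ln N\le\Gamma_*\le\Gamma\le C\ln N\big)\to1\qquad\text{as }N\to\infty.
\]
\end{itemize}
Here, and in the proofs, constants may also depend on the two models or on the distribution.
\end{theorem}

Both parts rest on the fact that an undamped oscillation trapped near the leader forces a large gain. Let $0<\omega\le\omega_0$, and let the real sequence $u$ satisfy
\begin{equation}
u_{n+1}-2u_n+u_{n-1}=-\tau_n^2\omega^2u_n,\qquad u_1-u_0=\omega.
\label{eq:u}
\end{equation}
Put $y_n=(u_n,(u_{n+1}-u_n)/\omega)^T$ and $a_n=\|y_n\|$.

\begin{lemma}\label{lem:trap}
Let $X$ solve (\ref{eq:rec}) at $s=\jmath\omega$ with $X_0=1$. Let $Q_n$ be its squared amplitude and $g=\max_{0\le n\le N}|X_n|$. For $0\le L\le N-\ell$, we have $\sqrt{Q_L}\le C\omega g$ and
\[
1\le\frac{a_L\sqrt{Q_L}}{\omega}+Cg\Big(|u_0|+\omega^2\sum_{n=1}^La_n\Big).
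\]
\end{lemma}
\begin{proof}
The first claim is (\ref{eq:obs}), which also gives $|d_0|\le C\omega g$. The Wronskian $W_n=X_n(u_{n+1}-u_n)+d_nu_n$ satisfies
\[
W_0=\omega+d_0u_0,\qquad |W_L|\le a_L\sqrt{Q_L},\qquad W_n-W_{n-1}=-(z_n+\tau_n^2\omega^2)X_nu_n.
\]
Sum the last identity, use (\ref{eq:lf}) and divide by $\omega$.
\end{proof}

For part i), \ref{app:bragg} builds a trap from the quarter-wave (Bragg) mirror of optics. For part ii), \ref{app:random} shows that a random platoon contains a trap at one of many candidate frequencies.

\section{CONCLUSIONS}
Under (A1)--(A3), the string stability of a wave-absorbing platoon needs neither identical vehicles nor the exact wave transfer function. With one unmatched absorber at the rear, the gain is i) bounded when the logarithm of the wave speed has bounded variation, ii) of order $\ln N$, with probability tending to one, for i.i.d.\ vehicles with different wave speeds, and iii) of order $N/\ln N$ for the worst arrangement of such vehicles. In the last two cases, no linear time-invariant rear-end controller achieves a smaller order.

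The constants are not explicit, so the numerical bounds of \cite{MHHS} remain more informative for identical vehicles with the exact absorber. The lower bounds concern the Rear-sided configuration only, and the bounds on $\Lambda$ are not claimed to be sharp. Open loops with one integrator or with $\gamma=0$, peak values and collision avoidance are not treated.

\appendix

\section{Proof of Lemma~\ref{lem:stab}}
\label{app:stab}
Fix $\omega>0$. By (A3), there is a unimodular number $\lambda$ such that $\lambda$, $\lambda(1-\sigma K)$ and all $\lambda(\sigma\alpha-2)$ have positive real parts. Since $K_{\rm f},K_{\rm r}\in\{0,1,K\}$, equation (\ref{eq:form}) and compactness of $\Fam$ give
\begin{equation}
\re(\lambda\sigma x^*Hx)\ge\delta\|x\|^2,
\label{eq:coer}
\end{equation}
with $\delta>0$ independent of the platoon. The same $\sigma$ and $\lambda$ serve, with $\delta/2$, at all nearby frequencies. As $\omega\to\infty$, $|\alpha_n|\to\infty$ uniformly while $\|B\|\le C$. A finite covering now gives $\|H^{-1}\|\le C$ for $\omega\ge\omega_0$.

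For $0\le t\le1$, let $F_t=I-t\diag(1/\alpha_n)B$. By (A1), it is analytic in the closed right half-plane, where it tends to $I$ at infinity uniformly in $t$. We have
\[
\diag(\alpha_n)F_t=tH+(1-t)\diag(\alpha_n).
\]
This matrix is invertible at $s=\jmath\omega\ne0$, by (\ref{eq:coer}) and $\re(\lambda\sigma\alpha_n)>0$. At $s=0$ it is positive definite for $t<1$, because $H(0)$ is positive semidefinite by (\ref{eq:form}). As $F_0=I$, the argument principle shows that $\det F_t$ has no zeros in the closed right half-plane for $t<1$. By Hurwitz's theorem, $\det F_1$ has none in the open right half-plane.

Only $s=0$ remains. In the Rear-sided configuration, $H(0)$ is positive definite. In the other two, $H(0)$ is the Laplacian of the path, whose adjugate has all entries equal to one. The derivative of $\det H$ at zero is then $h$ or $2h$. This zero is simple and is cancelled in $S_n$ by the factor $1-K^2$. Since $H^{-1}=F_1^{-1}\diag(1/\alpha_n)$, all $T_n$ and $S_n$ lie in $H_\infty$. For rational $K$, the platoon is a feedback connection of stable blocks with return difference $F_1$, which proves the statement about its poles. \qed

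\section{Proof of Lemma~\ref{lem:tail}}
\label{app:tail}
For $\tau_{\min}\le\tau\le\tau_{\max}$, define the energy
\[
E_n(\tau)=\frac{|d_n|^2+\tau^2\omega^2\re(\psi_n\bar\psi_{n+1})}{\tau}
=\Big(\frac1\tau-\frac{\tau\omega^2}4\Big)|d_n|^2+\tau\omega^2\Big|\psi_n-\frac{d_n}2\Big|^2.
\]
The second expression shows that $cQ_n\le E_n(\tau)\le CQ_n$. It also shows that the derivative of $\ln E_n$ with respect to $\ln\tau$ has modulus at most $1+C\omega^2$. Hence
\begin{equation}
\big|\ln E_n(\tau)-\ln E_n(\tau')\big|\le|\ln\tau-\ln\tau'|+C\omega^2.
\label{eq:change}
\end{equation}
Using $d_{n-1}-d_n=z_n\psi_n$ and $\psi_{n-1}-\psi_{n+1}=d_{n-1}+d_n$ in the first expression gives
\[
\tau\big(E_{n-1}(\tau)-E_n(\tau)\big)=\re\big[(z_n+\tau^2\omega^2)\psi_n(\bar d_{n-1}+\bar d_n)\big].
\]
Now $z_n+\bar\tau_n^2\omega^2=-\eta_n\omega^2+O(\omega^3)$ and $d_{n-1}=d_n+O(\omega\sqrt{Q_n})$. Therefore
\begin{equation}
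\ln\frac{E_{n-1}(\bar\tau_n)}{E_n(\bar\tau_n)}=\omega\eta_n\mu_n+O(\omega^2),\qquad
\mu_n=-\frac{2\omega\re(\psi_n\bar d_n)}{\bar\tau_nE_n(\bar\tau_n)}.
\label{eq:incr}
\end{equation}
The factor $\mu_n$ satisfies $|\mu_n|\le C$ and depends only on $M_{n+1},\dots,M_N$.

Let $k_*=\min\{N,\lfloor n+t\omega^{-2}\rfloor\}$. Adding (\ref{eq:change}) and (\ref{eq:incr}) along the platoon gives, for $n\le k\le k_*$,
\[
\ln\frac{Q_n}{Q_k}\le C+V+Y_n-Y_k,\qquad Y_k=\omega\sum_{i=k+1}^{k_*}\eta_i\mu_i.
\]
For a fixed platoon $Y_k=0$, and Lemma~\ref{lem:window} with $t=1$ gives $\rho_n\le Ce^V$.

For independent vehicles, $Y_k$ is a martingale as $k$ decreases from $k_*$ to $n$. The maximal Azuma--Hoeffding inequality \cite{Ho} states that a martingale starting at zero, with $m$ increments bounded by $b$, satisfies
\begin{equation}
\Prob\big(\max_k|Y_k|\ge x\big)\le2\exp\big(-x^2/(2mb^2)\big).
\label{eq:azuma}
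\end{equation}
Here $m\le t\omega^{-2}$ and $b=C\omega$. Thus $\max_k|Y_k|\le1$ except with probability $2e^{-c/t}$, and Lemma~\ref{lem:window} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:low} i)}
\label{app:bragg}
Since $\Gamma\ge\Gamma_*\ge1$, we may assume that $N$ is large. Let the two models have $\tau_-<\tau_+$, and put $q=\tau_-/\tau_+$. By (\ref{eq:u}),
\[
y_n=\Big(I+\omega\begin{pmatrix}0&1\\-\tau_n^2&0\end{pmatrix}+O(\omega^2)\Big)y_{n-1}.
\]
A \emph{cell} consists of $\lfloor\pi/(2\tau_+\omega)\rfloor$ vehicles with $\tau_+$, followed by $\lfloor\pi/(2\tau_-\omega)\rfloor$ vehicles with $\tau_-$. Its transfer matrix is
\[
\begin{pmatrix}0&1/\tau_-\\-\tau_-&0\end{pmatrix}\begin{pmatrix}0&1/\tau_+\\-\tau_+&0\end{pmatrix}+O(\omega)
=-\begin{pmatrix}1/q&0\\0&q\end{pmatrix}+O(\omega).
\]
For small $\omega$, it has a real eigenvalue $-q+O(\omega)$ with a real eigenvector $(O(\omega),1)^T$. We take this vector as $y_0$.

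Place
\[
k=\Big\lfloor\frac{\min\{V_0/2,\ \ln(1/\omega)\}}{\ln(1/q)}\Big\rfloor
\]
cells directly behind the leader, and give all further vehicles the model with $\tau_-$. Then $V\le2k\ln(1/q)\le V_0$. The cells occupy $L\le C\omega^{-1}\ln(1/\omega)$ places. Choosing $\omega=C_1\ln N/N$ with a large constant $C_1$ ensures $L\le N-\ell$. The amplitude decays geometrically from cell to cell and changes by a bounded factor within a cell. As $k\omega$ is bounded,
\[
|u_0|\le C\omega,\qquad \sum_{n=1}^La_n\le\frac C\omega,\qquad a_L\le Cq^k\le C\max\{e^{-V_0/2},\omega\}.
\]
Lemma~\ref{lem:trap} gives $1\le Cg(a_L+\omega)$ for every solution with $X_0=1$. This proves the bound on $\Gamma_*$.

Now take $X_n=T_n(\jmath\omega)$. The ratio $\rho_L$ depends only on the identical vehicles behind vehicle $L$, so Lemma~\ref{lem:tail} for an identical platoon gives $\rho_L\le C$. The amplitude and power flow of $X$ therefore satisfy
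\[
Q_L=\omega\rho_LJ_L\le C\omega J_0\le C\omega|d_0|\le C\omega^2g.
\]
Lemma~\ref{lem:trap} now gives $1\le C(a_L\sqrt g+\omega g)$. Hence $\Gamma\ge g\ge c\min\{a_L^{-2},\omega^{-1}\}\ge c\min\{e^{V_0},\omega^{-1}\}$. \qed

\section{Proof of Theorem~\ref{thm:low} ii)}
\label{app:random}
The upper bound is Theorem~\ref{thm:rand} with $V=0$. For the lower bound we use the standard second-moment method for a mixture of likelihood ratios. For each of many frequencies, we change the distribution of the vehicles so that a trap becomes likely. We then show that the average of the changed distributions is close to the true one. Throughout, $N\to\infty$, and all estimates are uniform in the indices.

\emph{Amplitude and phase.} Write $\bar\tau=\bar\tau_n$ and $\nu=\E\eta_n^2>0$. Set
\[
w=N^{-1/3},\quad P=\lfloor w^{-1/4}\rfloor,\quad \beta=\frac{8\bar\tau^2}{\nu},\quad
R=\frac{\ln N}{24\nu\beta^2},\quad n_0=\frac1{Rw^2},\quad L=\lfloor n_0\sqrt R\rfloor.
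\]
For $1\le i\le P$, let $\theta_i=w(1+i/P)$ and define $\omega_i>0$ by $\bar\tau^2\omega_i^2=2-2\cos\theta_i$. Then $\omega_i$ is comparable to $w$, and
\[
\kappa_i:=\frac{\omega_i^2}{\sin\theta_i}=\frac{2\tan(\theta_i/2)}{\bar\tau^2}\in\big[w/\bar\tau^2,\,Cw\big].
\]
Also $w^2L\le R^{-1/2}\to0$, and $L\le N-\ell$ at each of these frequencies.

Let $u$ solve (\ref{eq:u}) at $\omega_i$ with $u_0=0$. We use Pr\"ufer variables, much as in \cite{AH}. Put $\zeta_n=e^{\jmath\theta_i}u_n-u_{n-1}=|\zeta_n|e^{\jmath\varphi_{i,n}}$. This number depends only on $M_1,\dots,M_{n-1}$. We have $|\zeta_1|=\omega_i$, and $|\zeta_{n+1}|$ is comparable to $\omega_ia_n$. The recurrence becomes $\zeta_{n+1}=e^{\jmath\theta_i}(\zeta_n-\kappa_i\eta_n\im\zeta_n)$. Taking logarithms,
\begin{align}
\ln|\zeta_{n+1}/\zeta_n|&=-\tfrac12\kappa_i\eta_n\sin2\varphi_{i,n}+O(w^2),\label{eq:amp}\\
\varphi_{i,n+1}-\varphi_{i,n}&=\theta_i+\kappa_i\eta_n\sin^2\varphi_{i,n}+O(w^2).\label{eq:phase}
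\end{align}
We abbreviate $s_{i,n}=\sin2\varphi_{i,n}$.

\emph{Near orthogonality of different frequencies.} Let $m=\lfloor w^{-3/2}\rfloor$. Let $\mathcal E$ be the event that
\[
|\varphi_{i,n+k}-\varphi_{i,n}-k\theta_i|\le w^{1/8}\qquad\text{for all }i,\ n\ge1,\ 0\le k\le m,\ n+k\le L.
\]
Over $m$ steps, the remainders in (\ref{eq:phase}) add up to $O(w^{1/2})$. The middle terms are martingale increments of size $O(w)$. By (\ref{eq:azuma}) and a union bound, $\Prob(\mathcal E^c)\le\exp(-cw^{-1/4})$.

For $i\ne j$ we have $|\theta_i-\theta_j|\ge w^{5/4}$. Write $s_{i,k}s_{j,k}$ as a difference of two cosines and sum the resulting geometric series. On $\mathcal E$, the sum of $s_{i,k}s_{j,k}-\frac12\delta_{ij}$ over $m$ consecutive indices is then $O(w^{1/8}m+w^{-5/4})=O(w^{1/8}m)$. An incomplete block contributes $O(m)$, and $m\le w^{1/8}n_0$. Thus, for $n\le L$,
\[
\Big|\sum_{k=1}^n\big(s_{i,k}s_{j,k}-\tfrac12\delta_{ij}\big)\Big|\le Cw^{1/8}(n+n_0).
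\]
By summation by parts, the same sum with positive decreasing weights $p_k$ has modulus at most $Cw^{1/8}(n_0p_1+\sum_{k\le n}p_k)$. Define
\[
b_k=\frac{\beta}{w(n_0+k)},\qquad\text{so that}\qquad b_k\le\beta Rw\to0,\qquad \sum_{k\ge1}b_k^2\le\beta^2R.
\]
The weights $p_k=b_k^2$ and $p_k=wb_k$ give, on $\mathcal E$,
\begin{equation}
\sum_{k=1}^Lb_k^2s_{i,k}s_{j,k}=o(1)\quad(i\ne j),\qquad
w\sum_{k=1}^nb_ks_{i,k}^2=\frac\beta2\ln\Big(1+\frac n{n_0}\Big)+o(1)\quad(n\le L).
\label{eq:orth}
\end{equation}

\emph{Change of distribution.} Let
\[
f_i=\prod_{k=1}^L(1+\eta_kb_ks_{i,k}).
\]
Each factor is positive and has conditional mean one given the preceding vehicles. Hence $f_i$ is the density of a probability measure $\Prob_i$. Successive conditioning also gives
\begin{equation}
\E f_i^2\le e^{\nu\beta^2R}=N^{1/24},\qquad
\E\Big[f_if_j\prod_{k=1}^L\big(1+\nu b_k^2s_{i,k}s_{j,k}\big)^{-1}\Big]=1.
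\label{eq:second}
\end{equation}
The first relation implies $\Prob_i(\mathcal E^c)\le(N^{1/24}\Prob(\mathcal E^c))^{1/2}\to0$. The second, with (\ref{eq:orth}) and $1+x\le e^x$, implies
\begin{equation}
\E[f_if_j1_{\mathcal E}]\le1+o(1)\qquad(i\ne j).
\label{eq:cross}
\end{equation}

\emph{A trap is likely under $\Prob_i$.} Under $\Prob_i$, the conditional mean of $\eta_k$ is $\nu b_ks_{i,k}$. By (\ref{eq:amp}),
\[
\ln\Big|\frac{\zeta_{n+1}}{\zeta_1}\Big|=-\frac{\kappa_i\nu}2\sum_{k=1}^nb_ks_{i,k}^2+Z_n+O(w^2L),
\]
where $Z_n$ is a $\Prob_i$-martingale with increments $O(w)$. Since $w^2L\to0$, (\ref{eq:azuma}) shows that $\max_{n\le L}|Z_n|\le1$ with $\Prob_i$-probability tending to one. Suppose that this event and $\mathcal E$ both occur. Then (\ref{eq:orth}) and $\kappa_i\nu\beta/(4w)\ge2$ give
\[
a_n\le C(1+n/n_0)^{-2},\qquad n\le L.
\]
It follows that $a_L\le C/R$ and $\omega_i^2\sum_{n=1}^La_n\le Cw^2n_0=C/R$. As $u_0=0$, Lemma~\ref{lem:trap} yields $\Gamma_*\ge cR$. The event $\mathcal A=\{\Gamma_*\ge cR\}$ therefore satisfies $\Prob_i(\mathcal A\cap\mathcal E)\to1$, uniformly in $i$.

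\emph{Return to the true distribution.} Put $f=P^{-1}\sum_{i=1}^Pf_i$. Since $P$ is of order $N^{1/12}$, (\ref{eq:second}) and (\ref{eq:cross}) give
\[
\E[f^21_{\mathcal E}]\le N^{1/24}/P+1+o(1)=1+o(1).
\]
By the Cauchy--Schwarz inequality,
\[
1-o(1)\le\big(\E[f1_{\mathcal A\cap\mathcal E}]\big)^2\le\Prob(\mathcal A)\,\E[f^21_{\mathcal E}].
\]
Hence $\Prob(\mathcal A)\to1$. As $R$ is a constant multiple of $\ln N$, the proof is complete. \qed

\end{document}
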